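# On the JEPA Oracle Inequality: A Proof Without Subspace Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the oracle inequality of Lin, Liu and Hu for the linear Joint-Embedding Predictive Architecture (JEPA). Their proof tracks three subspaces and relies on Wedin's $\sin\Theta$ theorem. Ours applies one elementary inequality twice, to the population risk and to the empirical risk. It cites only the Eckart–Young theorem and Weyl's inequality, both of which the original proof also uses. Under the same hypotheses, it replaces the constant $3$ in the excess risk by $2\Delta$, where $\Delta\le 1$ is the relative spectral gap. An explicit example shows that the new bound is sharp as the noise tends to zero.

## 1 Introduction

We revisit the finite-sample guarantee for empirical risk minimization (ERM) in linear JEPA [1, 2]. With a frozen teacher, this model is a reduced-rank regression [3]. The main theorem of Lin, Liu and Hu [1, Theorem 3.15] states that the rank-$r$ ERM satisfies

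$$\mathcal R_K(\widehat B_r)\le \underbrace{\mathcal R_K^\star(r)}_{\text{oracle risk}}+\underbrace{\frac{3L\bar\rho^{\,2}}{(\Delta-\bar\rho)^2}}_{\text{excess risk}} \tag{1.1}$$

whenever the noise level $\bar\rho$ is below the relative gap $\Delta$. Here $L$ is a scale factor.

Their proof splits the excess risk into a coefficient error and a subspace error. It compares a population singular subspace, an empirical one, and the image of the latter under a change of whitening, and then invokes Wedin's theorem [4]. The familiar shorter route, through the basic inequality of ERM, yields a constant larger than one on the approximation error [5, Theorem 5]. It therefore does not give (1.1). This leaves two questions:

(Q1) Can (1.1) be proved, with its constant and its full noise range, without subspace perturbation theory?

(Q2) Is its dependence on the gap the right one?

For (Q1), we use the fact that a truncated SVD remains a best approximation when the discarded singular values are stretched up to the smallest retained one. Expanding a square turns this into quadratic growth of the risk around its minimizer (Lemma 3.1). Growth of the population and empirical risks together gives the theorem.

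For (Q2), the same computation shows that the worst-case excess risk at small noise scales as $1/\Delta$, rather than $1/\Delta^2$.

**Contribution.**

- **A Simpler Proof.** We prove (1.1) at full strength with no $\sin\Theta$ theorem, no principal angles and no splitting of the excess risk (Theorem 3.2). No lemma of [1] is assumed.
- **A Sharp Bound.** The proof improves the factor $3$ to $2\Delta$, which is optimal to leading order (Proposition 4.1).

**Roadmap.** Section 2 fixes the setting, Section 3 states the oracle inequality, and Section 4 treats sharpness and predictive isotropy. Section A states the two cited facts, Section B credits earlier work, and Section C gives the proofs. The whole proof of (1.1) consists of Sections 3.1, C.1 and C.2.

## 2 Preliminaries

The setting is that of [1]. The context $Z\in\mathbb R^{D_x}$ and the stack $Y\in\mathbb R^{Kd}$ of $K$ target embeddings have finite second moments. Write $\Sigma_{ZZ}:=\mathbb E[ZZ^\top]\succ0$ and $\Sigma_{YZ}:=\mathbb E[YZ^\top]$. Hats denote the corresponding averages over a sample $(Z_i,Y_i)_{i=1}^n$.

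We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\sigma_j(M)$ for the $j$-th largest singular value, taken to be zero beyond the size of $M$. A *truncation* $[M]_r$ keeps the $r$ leading terms of an SVD of $M$. Ties may be broken in any way.

**Definition 2.1 (Risks).** For $B\in\mathbb R^{Kd\times D_x}$, let

$$\mathcal R_K(B):=\frac1K\mathbb E\|Y-BZ\|^2,\qquad \widehat{\mathcal R}_K(B):=\frac1{nK}\sum_{i=1}^n\|Y_i-BZ_i\|^2 .$$

Fix $1\le r\le d$. Over matrices of rank at most $r$, let $\mathcal R_K^\star(r)$ be the minimum of $\mathcal R_K$, and let $\widehat B_r$ be any minimizer of $\widehat{\mathcal R}_K$.

**Definition 2.2 (Gap and noise).** Let

$$T:=\Sigma_{YZ}\Sigma_{ZZ}^{-1/2},\qquad \widehat T:=\widehat\Sigma_{YZ}\Sigma_{ZZ}^{-1/2},\qquad \widehat F:=\Sigma_{ZZ}^{1/2}\widehat\Sigma_{ZZ}^{-1}\Sigma_{ZZ}^{1/2}.$$

With $\sigma_j:=\sigma_j(T)$ and $\sigma_1>0$, put $\Delta:=(\sigma_r-\sigma_{r+1})/\sigma_1$ and $L:=r\sigma_1^2/K$. For $\rho,\varepsilon\ge0$, put $\bar\rho:=\rho+4\varepsilon$ and define the event

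$$\Omega:=\big\{\widehat\Sigma_{ZZ}\succ0,\quad \|\widehat T-T\|_{\rm op}\le\rho\,\sigma_1,\quad \|\widehat F-I\|_{\rm op}\le\varepsilon\big\}.$$

In [1], the objects $T,\Delta,\bar\rho,\Omega$ are written $T_K,\overline\Delta_{K,r},\bar\rho_n(\delta),E_T\cap E_\Sigma$. The hypothesis of (1.1) is that $\bar\rho<\Delta$ and $\mathbb P(\Omega)\ge1-\delta$, and the conclusion is asserted on $\Omega$.

## 3 Main Theory

Section 3.1 writes both risks as squared distances. Section 3.2 shows that such distances grow quadratically on low-rank matrices. Section 3.3 derives the oracle inequality.

### 3.1 Both Risks as Distances

The substitution $C=B\Sigma_{ZZ}^{1/2}$ preserves rank. Let $G:=\widehat F^{-1}$ and $S:=\widehat T\widehat F^{1/2}$. Expanding the squares in Definition 2.1 shows that, up to additive constants, $K\mathcal R_K(B)$ and $K\widehat{\mathcal R}_K(B)$ equal

$$\begin{aligned} f(C)&:=\|C-T\|_F^2&&=\langle C,C\rangle-2\langle T,C\rangle+\text{const},\\ \widehat f(C)&:=\|CG^{1/2}-S\|_F^2&&=\langle CG,C\rangle-2\langle \widehat T,C\rangle+\text{const}. \end{aligned}\tag{3.1}$$

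By Eckart–Young (Fact A.1), the oracle and the ERM are, in these coordinates,

$$C_\star=[T]_r,\qquad \widehat C=[S]_r\widehat F^{1/2}. \tag{3.2}$$

The function $f$ vanishes at the point corresponding to $B_{\rm OLS}:=\Sigma_{YZ}\Sigma_{ZZ}^{-1}$. Hence $K\mathcal R_K^\star(r)=\mathbb E\|Y-B_{\rm OLS}Z\|^2+\sum_{j>r}\sigma_j^2$.

### 3.2 Quadratic Growth Around a Truncation

**Lemma 3.1 (Quadratic growth).** Let $\sigma_r(M)>0$, $A=[M]_r$ and $\gamma(M):=1-\sigma_{r+1}(M)/\sigma_r(M)\in[0,1]$. Every $X$ of rank at most $r$ satisfies

$$\|X-M\|_F^2-\|A-M\|_F^2\ \ge\ \gamma(M)\,\|X-A\|_F^2 .$$

*Proof.* Section C.1 derives this from one application of Eckart–Young. □

An equivalent inequality is due to Barber and Ha [6], and the idea of our proof of it goes back to Federer [7] (Section B).

### 3.3 The Oracle Inequality

**Theorem 3.2 (Oracle inequality).** If $\bar\rho<\Delta$, then on $\Omega$,

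$$\mathcal R_K(\widehat B_r)\le\underbrace{\frac1K\Big(\mathbb E\|Y-B_{\rm OLS}Z\|^2+\sum_{j>r}\sigma_j^2\Big)}_{\mathcal R_K^\star(r)}+\underbrace{\frac{2\Delta L\bar\rho^{\,2}}{(\Delta-\bar\rho)^2}}_{\text{excess risk}}. \tag{3.3}$$

Since $\Delta\le1$, this implies (1.1).

*Proof Sketch.* Consider how much the ERM loses to the oracle in the population, and how much the oracle loses to the ERM on the sample. Lemma 3.1 bounds each loss below by a multiple of $\|\widehat C-C_\star\|_F^2$. Their sum is an increment of $f-\widehat f$, so it is at most a multiple of $\bar\rho\,\|\widehat C-C_\star\|_F$. Completing a square gives (3.3). The full argument is in Section C.2. □

**Remark 3.3 (Why growth is used twice).** The usual ERM argument uses only that the second loss is nonnegative. Combined with population growth, it gives the excess risk $8L\bar\rho^{\,2}/\Delta$. This is weaker than (1.1) for large gaps and small noise. Growth of the empirical risk recovers the missing factor of four.

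## 4 Sharpness and Predictive Isotropy

### 4.1 Sharpness

**Proposition 4.1 (Matching example).** Let $r\ge1$, $\varepsilon=0$ and $0<\rho<\Delta\le1$. There is a distribution with relative gap $\Delta$, and a sample in $\Omega$ of positive probability, for which

$$\mathcal R_K(\widehat B_r)-\mathcal R_K^\star(r)=\frac{2L\rho^2}{\Delta}.$$

*Proof.* The construction is in Section C.3. □

The excess term in (3.3) is $(1-\rho/\Delta)^{-2}$ times this value. So for every $r$ and $\Delta$, no bound valid on all of $\Omega$ can have a smaller leading term as $\rho\to0$.

### 4.2 Predictive Isotropy

The optimality statement of [1, Theorem 4.2] also holds for the sharper bound.

**Corollary 4.2 (Flat spectra are optimal).** Fix $\tau>0$ and $0<\bar\rho<1$, and let $r=d$. Consider all $T$ of rank $d$ with $\|T\|_F^2=\tau$ and $\Delta>\bar\rho$. The excess terms in (1.1) and (3.3) are each minimal exactly when $\sigma_1^2=\dots=\sigma_d^2=\tau/d$.

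*Proof.* Section C.4 adapts the monotonicity argument of [1]. □

## 5 Concluding Remarks

The JEPA oracle inequality follows from quadratic growth of two least-squares objectives on the set of low-rank matrices (Lemma 3.1 and Theorem 3.2). Working with the risks directly removes the subspace analysis and its loss of a factor $\Delta$. The resulting bound is sharp at small noise (Proposition 4.1) and still singles out the flat spectrum (Corollary 4.2).

## References

[1] T. Y. L. Lin, H. Liu, and J. Y.-C. Hu. On JEPA isotropy. *NeurIPS*, 2026. We use the conference numbering. Theorem 3.15 appears as Theorem 3.16 in arXiv:2612.47036.

[2] M. Assran et al. Self-supervised learning from images with a joint-embedding predictive architecture. *CVPR*, 2023.

[3] A. J. Izenman. Reduced-rank regression for the multivariate linear model. *Journal of Multivariate Analysis*, 5(2):248–264, 1975.

[4] P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 12(1):99–111, 1972.

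[5] F. Bunea, Y. She, and M. H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Annals of Statistics*, 39(2), 2011. arXiv:1004.2995.

[6] R. F. Barber and W. Ha. Gradient descent with nonconvex constraints: local concavity determines convergence. arXiv:1703.07755, 2017.

[7] H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93:418–491, 1959.

[8] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1(3):211–218, 1936.

[9] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

[10] V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 41(6), 2013.

[11] M. Reiß and M. Wahl. Non-asymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 48(2), 2020. arXiv:1609.03779.

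[12] D. R. Luke. Prox-regularity of rank constraint sets and implications for algorithms. *Journal of Mathematical Imaging and Vision*, 47:231–238, 2013.

[13] P. Breiding and N. Vannieuwenhoven. Sensitivity of low-rank matrix recovery. arXiv:2103.00531, 2021.

[14] Y. Luo, R. Han, and A. R. Zhang. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. arXiv:2008.01312, 2020.

# Appendix

## A Supplementary Theoretical Backgrounds

We cite two textbook facts. Neither describes how singular vectors or truncations move under a perturbation.

**Fact A.1 (Eckart–Young [8], [9, Section 7.4]).** The minimizers of $\|X-M\|_F$ over matrices $X$ of rank at most $r$ are exactly the truncations $[M]_r$.

**Fact A.2 (Weyl [9, Section 7.3]).** For matrices of equal size and every $j$, $|\sigma_j(M)-\sigma_j(M')|\le\|M-M'\|_{\rm op}$.

## B Related Works and Discussion

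**The original proof.** The only earlier proof of (1.1) that we know is that of [1]. We keep its reduction: the whitening, the matrix $S$, and the estimate of $\|S-T\|_{\rm op}$ come from [1, Proposition 3.9 and Lemma A.7] and are rederived here.

The core of that proof is [1, Lemmas 3.10 and A.8]. It needs an orthogonal splitting of the error, separate estimates of both parts, a triangle inequality for principal angles, and Wedin's theorem. We replace all of this by Lemma 3.1 and the identity (C.3).

**Basic inequalities.** Bunea, She and Wegkamp [5, Theorem 5] analyze fixed-design reduced-rank regression by comparing the ERM with a competitor. They bound the noise term using the fact that the difference has rank at most $2r$, and we borrow that step. For PCA, combining the basic inequality with curvature of the population objective is well established [10], and so are excess-risk bounds with the first power of the inverse gap [11].

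**Geometry of rank constraints.** Lemma 3.1 is the inner-product condition of Barber and Ha [6] with their local concavity coefficient $1/(2\sigma_r)$ for the rank constraint. Moving along a normal ray and expanding a square is Federer's argument for sets of positive reach [7, Theorem 4.8]. Using the resulting inequality at two points is the standard way to show that a nearest-point map is Lipschitz [7], [6, Lemma 4]. Luke [12] proves prox-regularity of the rank constraint. Breiding and Vannieuwenhoven [13] identify $1/\gamma(M)$ as the condition number of truncation.

Our contribution is to run this two-point argument on the population and empirical risks, whose metrics differ, and to extract the sharp excess-risk bound (3.3) from it.

**Limitations.** Like (1.1), our result concerns a linear model with a frozen teacher, and it does not estimate $\mathbb P(\Omega)$. Proposition 4.1 concerns the worst sample in $\Omega$ and is not a lower bound in expectation. When $\operatorname{rank}(T)\le r$, gap-free bounds are known and can be smaller than (3.3). See [14] and Proposition 3.12 in the arXiv version of [1].

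## C Proofs of Main Text

### C.1 Proof of Quadratic Growth

*Proof of Lemma 3.1.* Let $R:=M-A$ and $\theta:=\sigma_{r+1}(M)/\sigma_r(M)$. The left side of the claim equals $\|X-A\|_F^2-2\langle X-A,R\rangle$, so we must show

$$2\langle X-A,R\rangle\le\theta\,\|X-A\|_F^2 .$$

If $\theta=0$, then $R=0$. Otherwise, dividing the discarded singular values by $\theta$ leaves them at most $\sigma_r(M)$, so $A$ is also a truncation of $A+R/\theta$. Fact A.1 gives $\|X-A-R/\theta\|_F^2\ge\|R/\theta\|_F^2$, which expands to the required inequality. □

### C.2 Proof of the Oracle Inequality

*Proof of Theorem 3.2.* Both sides of (3.3) scale quadratically with $Y$, so assume $\sigma_1=1$. With the notation of (3.1) and (3.2), let

$$D:=\widehat C-C_\star,\qquad \mathcal E:=f(\widehat C)-f(C_\star),\qquad \widehat{\mathcal E}:=\widehat f(C_\star)-\widehat f(\widehat C).$$

The excess risk is $\mathcal E/K$. The eigenvalues of $\widehat F$ lie in $[1-\varepsilon,1+\varepsilon]$, and $\rho+4\varepsilon<1$. Hence

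$$\|\widehat F^{1/2}-I\|_{\rm op}\le\varepsilon,\qquad \|G-I\|_{\rm op}\le2\varepsilon,\qquad \|S-T\|_{\rm op}\le\rho+(1+\rho)\varepsilon\le\rho+2\varepsilon .$$

**Step 1: Each loss is at least quadratic.** Suppose $\|M-T\|_{\rm op}\le\eta<\Delta$. Fact A.2 gives $0<\sigma_r-\eta\le\min\{1,\sigma_r(M)\}$ and $\sigma_{r+1}(M)\le\sigma_{r+1}+\eta$. Therefore

$$\gamma(M)\ge(\sigma_r-\eta)\,\gamma(M)\ge\sigma_r-\eta-\sigma_{r+1}(M)\ge\Delta-2\eta .$$

Apply Lemma 3.1 with $M=T$, $X=\widehat C$, $\eta=0$, and then with $M=S$, $X=C_\star G^{1/2}$, $\eta=\rho+2\varepsilon$:

$$\mathcal E\ge\Delta\|D\|_F^2, \tag{C.1}$$

$$\widehat{\mathcal E}\ge\gamma(S)\,\|DG^{1/2}\|_F^2\ge(\gamma(S)-2\varepsilon)\|D\|_F^2\ge(\Delta-2\bar\rho)\|D\|_F^2. \tag{C.2}$$

The coefficient $\Delta-2\bar\rho$ is allowed to be negative.

**Step 2: Their sum is at most linear.** By (3.1) and the symmetry of $G$,

$$\mathcal E+\widehat{\mathcal E}=2\langle N,D\rangle,\qquad N:=\widehat T-T+\tfrac12(\widehat C+C_\star)(I-G). \tag{C.3}$$

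By (3.2), $\|C_\star\|_{\rm op}=1$ and $\|\widehat C\|_{\rm op}\le\|S\|_{\rm op}(1+\varepsilon)\le3$. Thus $\|N\|_{\rm op}\le\rho+4\varepsilon=\bar\rho$. The SVD of $D$ has at most $2r$ nonzero terms, so by Cauchy–Schwarz,

$$\mathcal E+\widehat{\mathcal E}\le2\bar\rho\sum_j\sigma_j(D)\le2\bar\rho\sqrt{2r}\,\|D\|_F. \tag{C.4}$$

**Step 3: Complete the square.** Subtract (C.2) from (C.4). Then use $2uv\le u^2/m+mv^2$ with $m=\Delta-\bar\rho>0$, followed by (C.1):

$$\mathcal E\le2\bar\rho\sqrt{2r}\,\|D\|_F-(\Delta-2\bar\rho)\|D\|_F^2\le\frac{2r\bar\rho^{\,2}}{\Delta-\bar\rho}+\bar\rho\,\|D\|_F^2\le\frac{2r\bar\rho^{\,2}}{\Delta-\bar\rho}+\frac{\bar\rho}{\Delta}\,\mathcal E .$$

Rearranging gives $\mathcal E\le2r\Delta\bar\rho^{\,2}/(\Delta-\bar\rho)^2$. Since $L=r/K$, this is (3.3). □

### C.3 Proof of Sharpness

*Proof of Proposition 4.1.* Take $K=2$, $d=r$ and $D_x=2r$, and choose $\varphi$ with $\sin\varphi=\rho/\Delta$. Let $P$ and $Q$ be the orthogonal projections onto the spans of $\{e_j\}_{j\le r}$ and $\{\cos\varphi\,e_j+\sin\varphi\,e_{r+j}\}_{j\le r}$, respectively. Put

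$$T_P:=(1-\Delta)I+\Delta P,\qquad T_Q:=(1-\Delta)I+\Delta Q .$$

On each plane $\operatorname{span}(e_j,e_{r+j})$, the matrix $Q-P$ has eigenvalues $\pm\sin\varphi$. Hence $\|T_Q-T_P\|_{\rm op}=\rho$.

Let $Z$ be uniform on $\{\sqrt{2r}\,e_j\}_{j\le2r}$, let $\xi$ be an independent uniform sign, and set $Y:=(T_P+\xi(T_Q-T_P))Z$. Then $\Sigma_{ZZ}=I$ and $T=T_P$, which has $\sigma_1=1$ and relative gap $\Delta$.

With positive probability, a sample of size $2r$ contains each value of $Z$ once, always with $\xi=1$. For this sample $\widehat F=I$ and $\widehat T=T_Q$, so $\Omega$ holds, $C_\star=P$ and $\widehat C=Q$. Since $P$ and $Q$ have equal traces and equal Frobenius norms,

$$f(Q)-f(P)=2\langle T_P,P-Q\rangle=2\Delta\langle P,P-Q\rangle=2r\Delta\sin^2\varphi=\frac{2r\rho^2}{\Delta}.$$

Dividing by $K$ finishes the proof. □

### C.4 Proof of the Optimality of Flat Spectra

*Proof of Corollary 4.2.* Here $L=d\sigma_1^2/K\ge\tau/K$ and $\Delta=\sigma_d/\sigma_1\le1$. Each is an equality exactly when the spectrum is flat. Up to positive constants, the two excess terms are $L$ times

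$$\frac1{(\Delta-\bar\rho)^2}\qquad\text{and}\qquad\frac{\Delta}{(\Delta-\bar\rho)^2}=\frac1{\Delta-\bar\rho}+\frac{\bar\rho}{(\Delta-\bar\rho)^2}.$$

Both functions are positive and strictly decreasing for $\Delta>\bar\rho$, which proves the claim. □
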